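# The Statistical Cost of Pure Differential Privacy for Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy is often called free when one private estimator is as accurate as its non-private counterpart. A release, however, also serves analyses that its curator never planned. This work determines the loss for all analyses at once, as measured by Le Cam's deficiency. For Gaussian functional data with known covariance and a mean in an arbitrary compact ellipsoid, we find the smallest deficiency of an $\epsilon$-differentially private release, up to universal constants. The formula is non-asymptotic and holds for every $\epsilon\le1$ under a mild range condition. It is attained by a Laplace-like mechanism that clips each record's contribution to the output density. The matching lower bound comes from a tracing attack that adds privacy losses across scales. The formula reveals a phase transition in the smoothness of the mean and a logarithmic separation between pure and Gaussian differential privacy.

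**Keywords:** Differential Privacy, Functional Data Analysis, Le Cam Deficiency, Synthetic Data, Cameron–Martin Space.

## 1. Introduction

Differential privacy (DP) limits what a publication reveals about any one participant (Dwork et al., 2006). Pure DP is delicate when each participant contributes a curve, because elliptical noise cannot provide it in infinite dimensions (Reimherr and Awan, 2019). Lin and Reimherr (2024) overcame this obstacle with the Independent Component Laplace Process (ICLP). They also showed that a sufficiently smooth mean can be estimated with a privacy error of smaller order than the sampling error.

That guarantee concerns one estimator and one loss. The reason to release a whole function is that others can reuse it for tests, confidence bands, and questions that arise later. We therefore ask how much a single release must lose over all such uses. Equivalently, we ask how closely $n$ private synthetic curves can match the joint distribution of the $n$ real ones.

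### 1.1 Our Contributions

1. We determine the optimal total variation error $\Delta$ for every ellipsoid of means (Theorem 5). If the semi-axes, measured in the Cameron–Martin norm of the data, decay like $j^{-\alpha}$, then $\Delta$ has the order of the minimum of $1$ and
$$
\frac{\sqrt n}{(n\epsilon^2)^{\alpha}}\ \ (\alpha<1),\qquad
\frac{\log^2 n}{\sqrt n\,\epsilon^2}\ \ (\alpha=1),\qquad
\frac{n^{3/(4\alpha+2)}\log n}{n\epsilon^2}\ \ (\alpha>1). \tag{1}
$$

2. We introduce the *Averaged Clipping Laplace* (ACL) mechanism (Theorem 1). It is purely private on all datasets, with no bound on the curves. Its calibration is Euclidean, whereas the ICLP is calibrated to a weighted $\ell^1$ sensitivity.

3. We prove a matching lower bound on the budget of every purely private approximation to a Gaussian sample mean (Theorem 2). Costs combine in squares among blocks of coordinates whose required accuracies are polynomially related. They combine linearly across more widely separated accuracies.

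### 1.2 Related Works

Hall et al. (2013) and Mirshani et al. (2019) developed Gaussian process mechanisms for approximate DP. Awan et al. (2019) studied the exponential mechanism in Hilbert spaces. Xue et al. (2024) and Chen et al. (2026) analyze private functional mean estimation under squared loss.

In fixed dimension, Smith (2011) constructed efficient private estimators, and Awan and Cai (2020) built synthetic samples that preserve them. Raskhodnikova et al. (2021) initiated private sampling. Cheu and Nayak (2024) produce $k$ Gaussian samples in $\mathbb R^d$ with joint error $\delta$ from $\tilde O(k^2d^{3/2}/(\delta\epsilon))$ records under pure DP. They ask what is possible when only the joint law is constrained. Corollary 6 determines when $k$ records suffice.

Several ingredients have precedents. The ACL mechanism is an exponential mechanism (McSherry and Talwar, 2007) and a relative of the $K$-norm mechanism (Hardt and Talwar, 2010). Hopkins et al. (2022) use robust directional scores for pure DP, and Catoni and Giulini (2017) average truncated projections over directions. Conditional resampling resembles the method of Barber and Janson (2022). The second-order effect of a small variance inflation is familiar from Le Cam (1974) and Axelrod et al. (2020). Our attack extends linear tracing (Dwork et al., 2015; Cai et al., 2021), using a decorrelation step in the spirit of pinning (Montanari, 2008).

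### 1.3 Notations and Organization

The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants. We write $|x|$ for the Euclidean norm and $\hat x=x/|x|$, where $\hat0$ is a fixed unit vector. The vector $G$ is standard Gaussian with law $\gamma$. We set $\|X\|_{\psi_1}=\inf\{a>0:\mathrm E e^{|X|/a}\le2\}$. The symbol $\delta$ always denotes a target error.

Section 2 sets up the problem. Section 3 presents the mechanism and the lower bound on its budget. Section 4 determines the deficiency, Section 5 gives the algorithm, and Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Functional Data and Spaces

Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(\mu,\Sigma)$ in a separable Hilbert space $\mathbb H$, with $\Sigma$ known. The mean lies in a ball $\Theta$ of a Hilbert space, such as an RKHS, that embeds compactly in the Cameron–Martin space $\mathcal H_\Sigma$. The singular value decomposition of the embedding gives
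$$
\Theta=\Big\{\sum_j\theta_jh_j:\ \sum_j\theta_j^2/a_j^2\le1\Big\},\qquad a_1\ge a_2\ge\dots\to0,\quad a_1>0,
$$
with $(h_j)$ orthonormal in $\mathcal H_\Sigma$. The $h_j$ need not be eigenfunctions of $\Sigma$.

Apply to $X_i$ the measurable linear functionals associated with the $h_j$, set to zero where undefined. This gives coordinates $x_{ij}=\theta_j+\xi_{ij}$ with i.i.d. standard normal $\xi_{ij}$. If there are finitely many axes, we append pure noise coordinates with $a_j=0$.

By the Cameron–Martin formula these coordinates are sufficient, so a curve can be regenerated from them without knowing $\mu$. Both conversions act on one record at a time. We may therefore work with coordinates. Put
$$
U=n^{-1/2}\sum_i x_i\sim\mathcal N(\vartheta,I),\qquad \vartheta=\sqrt n\,\theta,\qquad t_j=\sqrt n\,a_j .
$$

### 2.2 Differential Privacy

A mechanism $M$ is $\epsilon$-DP if $P(M(D)\in A)\le e^\epsilon P(M(D')\in A)$ for all measurable $A$ and all datasets $D,D'$ that differ in one record. Post-processing preserves this property, and budgets add under composition.

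### 2.3 Privacy Deficiency

**Definition 1.** The *privacy deficiency* is
$$
\Delta=\inf_{M}\ \sup_{\mu\in\Theta}\ \mathrm{TV}\big(\mathrm{Law}_\mu(M(X_1,\dots,X_n)),\ \mathcal N(\mu,\Sigma)^{\otimes n}\big),
$$
where the infimum runs over $\epsilon$-DP mechanisms from $\mathbb H^n$ to $\mathbb H^n$.

By post-processing, this is the smallest deficiency (Le Cam, 1964) of any $\epsilon$-DP release relative to the raw data. If $M$ has error $\delta$, then running any procedure on its output changes the risk by at most $\delta$, for every loss with values in $[0,1]$.

## 3. The Averaged Clipping Laplace Mechanism

A *design* is a finite family of disjoint coordinate blocks $b$, with dimensions $m_b\ge3$ and accuracies $0<\eta_b<1/e$. Roughly, $\eta_b$ is the noise variance allowed in each coordinate of $U_b$. Block $b$ has *level* $k\ge0$ if $2^k<\log(1/\eta_b)\le2^{k+1}$. Write
$$
v_b=m_b/\eta_b,\qquad V_k=\sum_{b\text{ of level }k}v_b .
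$$
A design is *dyadic* if each dimension occurs at most twice and distinct dimensions differ by a factor of at least two.

### 3.1 Averaged Clipping

A *group* is a set of blocks of one level $k$ whose total dimension $m$ satisfies $m\le e^{4L}\min_bm_b$, where $L=2^k$. For a group, put $V=\sum_bv_b$ and $\tau=K\sqrt{LV/n}$, where $K$ is a large universal constant. Let $\psi$ clip real numbers to $[-\tau,\tau]$.

**Definition 2.** Let $\omega_b$ be independent and uniform on the spheres of radius $\sqrt{m_b}$ in the blocks of the group, and set
$$
A(y,D)=\mathrm E_\omega\exp\Bigg\{\sum_{i=1}^n\psi\Bigg(\sum_b\frac{\langle\omega_b,\ x_{ib}-y_b/\sqrt n\rangle}{\sqrt{n\eta_b}}\Bigg)\Bigg\}.
$$
The *ACL mechanism* with range $B$ outputs $Y$ with density proportional to $1/A(y,D)$ on the ball $|y|\le B+3n/\sqrt{\min_bm_b}$.

With one-dimensional blocks and no clipping, the same formula would give standardized noise with density proportional to $\prod_j1/\cosh z_j$, a smoothed ICLP. Clipping inside the average bounds the influence of every possible record, while a typical Gaussian record is rarely affected.

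### 3.2 Feasibility and Optimality

Call a random vector $Z=(\sqrt{\eta_b}\,z_b)_b$ *regular* if its law is invariant under separate orthogonal maps of the blocks and there are numbers $0\le\rho_b\le2\sqrt{m_b}$ with
$$
\big\||z_b|-\rho_b\big\|_{\psi_1}\le C_0\max(1,\eta_b\sqrt{m_b}),\qquad
\big\|(|z_b|-C_0\sqrt{m_b})_+\big\|_{\psi_1}\le \frac{C_0}{\sqrt{m_b}}. \tag{2}
$$
Here $C_0\ge2$ is a sufficiently large universal constant.

**Theorem 1 (The ACL Mechanism).** *The ACL mechanism is $4\tau$-DP. Suppose that $\tau\le1$ and $\log(1+B/\sqrt m)\le\sqrt{nV}/m$. Then there is a regular $Z$, independent of $U$ and with a law free of $\vartheta$, such that on the coordinates of the group*
$$
\mathrm{TV}\big((U,Y),(U,U+Z)\big)\le Ce^{-\sqrt n}\qquad\text{whenever }|\vartheta|\le B .
$$

Composing groups releases the designs used below at a budget of order $\sum_k\sqrt{2^kV_k/n}$. The next theorem shows that this budget is needed even to release the directions of the $U_b$ at a single parameter value.

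**Theorem 2 (Impossibility with a Smaller Budget).** *Let $\beta=e^{-6}/8$. There is a universal $k_0$ with the following property. Fix a dyadic design and a parameter with $|\vartheta_b|^2\le m_b$ for all $b$. Suppose that $Y$ is $\epsilon$-DP with $\epsilon\le3$, and that every block satisfies*
$$
P\big(\operatorname{dist}(U_b,\mathbb R\hat Y_b)^2\le m_b\eta_b\big)\ge1-\beta. \tag{3}
$$
*Then $\sum_{k\ge k_0}\sqrt{2^kV_k}\le C\epsilon\sqrt n$.*

## 4. Protection of the Whole Experiment

Define
$$
r=\max_j\min(t_j,\sqrt j),\qquad s_j=\min(t_j,r),\qquad S(x)=\sum_js_j\mathbf 1\{s_j>x\}.
$$
The definition of $r$ gives
$$
s_j=r\quad\text{for }j\le\lceil r^2\rceil,\qquad s_j=t_j\quad\text{for }j>r^2. \tag{4}
$$

**Assumption 1 (Range).** $1\le\sqrt n\,a_1\le\exp(n^{1/3})$.

The left inequality says that the sample carries some information about the mean. Some upper bound is unavoidable, since pure DP cannot locate a mean in an unbounded range. Every fixed ellipsoid satisfies the assumption for large $n$.

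### 4.1 Accuracy and Deficiency

For an integer $q$, let $I_0=\{1,\dots,q\}$ and $I_b=\{j:2^{b-1}q<j\le2^bq\}$ for $b\ge1$. The *release design* for a target $\delta$ uses these blocks with
$$
q=3\lceil r^2\rceil,\qquad \sigma_0=r,\qquad\sigma_b=s_{2^{b-1}q}\ \ (b\ge1),\qquad\eta_b=\delta/\sigma_b .
$$
It retains the blocks with $\sigma_b>e\delta$.

**Theorem 3 (Reconstruction).** *Let $r\ge1$ and $\delta\le c$. Suppose that $U+Z$ is observed on the release design, where $Z$ is regular with known law and $U$, $Z_0$, $(Z_b)_{b\ge1}$ are independent. Then a Markov kernel maps this observation to within $C\delta$ of $\mathcal N(\vartheta,I)$ in total variation, uniformly over $\Theta$.*

**Theorem 4 (Necessity of Accuracy).** *There is a universal $c_1>0$ with the following property. Take a design with $\eta_b=\delta/\sigma_b$, where $\delta\le1$ and $\sigma_b\le\sqrt{m_b}$. Suppose that a randomized statistic $Y$ is within $c_1\delta$ of $\mathcal N(\vartheta,I)$ in total variation whenever $\vartheta$ is supported on the blocks and $\sum_b|\vartheta_b|^2/\sigma_b^2\le1$. Then for every positive probability vector $(\pi_b)$ there is such a $\vartheta$ at which the blocks satisfying (3) have $\pi$-mass at least $1/2$.*

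### 4.2 The Optimal Deficiency

Define
$$
\Gamma(\delta)=\int_0^\infty\sqrt{\frac{S(\delta e^{u^2})}{\delta}}\,du .
$$
This function decreases continuously from $\infty$ to $0$ on $(0,r]$. It satisfies
$$
\Gamma(\lambda\delta)\le\Gamma(\delta)/\sqrt\lambda\qquad(\lambda\ge1). \tag{5}
$$

**Theorem 5 (The Cost of Pure Differential Privacy).** *Let $0<\epsilon\le1$, and let $\delta_*$ solve $\Gamma(\delta_*)=\epsilon\sqrt n$. Under Assumption 1,*
$$
c\min(1,\delta_*)\ \le\ \Delta\ \le\ C\min(1,\delta_*).
$$
*The constants do not depend on $n$, $\epsilon$, $\Sigma$ or $\Theta$.*

**Corollary 6 (Finite Dimension).** *Let $\epsilon\le1$. If $\Theta$ has $d$ nonzero semi-axes, all equal to $a$, and $\sqrt d\le\sqrt n\,a\le\exp(n^{1/3})$, then*
$$
\Delta\asymp\min\Big\{1,\ \frac{d^{3/2}}{n\epsilon^2}\log\Big(1+\frac{n\epsilon^2}{d}\Big)\Big\}.
$$

Thus the whole experiment is asymptotically preserved exactly when $n\epsilon^2\gg d^{3/2}\log(2d)$. For squared-error estimation alone, the familiar threshold is $n\epsilon^2\approx d$, up to logarithms.

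**Corollary 7 (Polynomial Decay).** *Let $a_j\asymp j^{-\alpha}$ with $\alpha>0$, and allow constants to depend on $\Theta$. For large $n$ and all $\epsilon\le1$, $\Delta$ has the order of the minimum of $1$ and (1). For $\alpha\ge1$, there is a mechanism satisfying $\epsilon$-Gaussian DP (Dong et al., 2022) whose error is at most a constant times the expression in (1) divided by $\log n$.*

Hence there are budgets at which Gaussian DP asymptotically preserves the experiment and pure DP does not. For Brownian errors and means in a Sobolev ball of order $s$ that vanish at zero, $\alpha=s-1$. The rate then changes regime at two derivatives.

## 5. Algorithm and Implementation

The following procedure attains Theorem 5, with $\delta$ a constant multiple of $\delta_*$.

1. Form the release design, and make block $0$ a group by itself.
2. Split the other blocks of each level $k$ into runs of $4\cdot2^k$ consecutive blocks, starting from the largest. The last run may be shorter. Each run is a group.
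3. Run the ACL mechanism on each group, with $B=t_1$ for block $0$ and $B=r$ otherwise.
4. Apply the kernel of Theorem 3 to obtain $U'$.
5. Draw fresh standard Gaussian sequences $\xi_i'$, and convert $U'/\sqrt n+\xi_i'-\bar\xi'$ into curves.

Only step 3 uses the data. All tuning depends on $n$, $\epsilon$, $\Sigma$ and $\Theta$, so privacy holds even if the model is wrong.

## 6. Conclusion

We have determined, up to universal constants, how much statistical information pure DP must remove from Gaussian functional data with an ellipsoidal mean. The utility results require a known covariance, and the constants are not optimized. We do not claim that the sampling steps run in polynomial time. Unknown covariance and efficient sampling remain open.

## Appendix A. Proofs for Section 3

The appendices use two published inequalities.

**(D)** If a process on the unit ball of $\mathbb R^m$ vanishes at $0$ and its increments have sub-Gaussian norm at most $a|u-u'|$, then its expected absolute supremum is at most $Ca\sqrt m$. This follows from Dudley's inequality (Vershynin, 2018, Section 8.1).

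**(T)** The uniform law $P_0$ on a sphere of radius $R$ in $\mathbb R^d$, $d\ge3$, satisfies $W_2^2(P,P_0)\le2R^2\,\mathrm{KL}(P\|P_0)/(d-2)$ (Otto and Villani, 2000).

### A.1 A Lemma on Spheres

Let $\phi_d(x)=\log\mathrm Ee^{x\omega_1}$, where $\omega$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$ and $d\ge3$.

**Lemma 8.** *For $x\ge0$,*
$$
0\le\phi_d''\le1,\qquad \frac{x}{1+x/\sqrt d}\le\phi_d'(x)\le\min(x,\sqrt d).
$$
*If $R>0$ has density proportional to $x^{d-1}e^{-\phi_d(x)}$, then for some $\rho\le2\sqrt d$,*
$$
\mathrm Ee^{\lambda|R-\rho|}\le Ce^{C\lambda^2}\qquad(0\le\lambda\le c\sqrt d).
$$

*Proof.* The product formula for Bessel functions (Watson, 1944, §15.41) gives $e^{\phi_d(x)}=\prod_l(1+x^2/z_l^2)$ with real $z_l$. Here $\sum_l2/z_l^2=\phi_d''(0)=1$. Differentiating gives $\phi_d''\le\phi_d'/x\le1$. Convexity and $\phi_d'\le\sqrt d$ follow from the definition. The radial Laplacian gives
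$$
d=\phi_d''+(\phi_d')^2+(d-1)\phi_d'/x\le\phi_d'\cdot(\sqrt d+d/x),
$$
which is the lower bound on $\phi_d'$.

The convex function $H=\phi_d-(d-1)\log x$ therefore has its minimizer $\rho$ in $(0,2\sqrt d]$. Also $H''\ge c$ on $(0,3\sqrt d]$. Hence $|H'(x)|\ge c\min(|x-\rho|,\sqrt d)$. By monotonicity of likelihood ratios, on either side of $\rho$ the variable $|R-\rho|$ is stochastically dominated by the density proportional to $\exp(-c\int_0^y\min(s,\sqrt d)\,ds)$. Integrating proves the claim. ∎

### A.2 Proof of Theorem 1

Changing one record changes $A$ by a factor of at most $e^{2\tau}$. The same holds for the normalizing constant, which proves privacy.

Put $\nu=\sqrt{V/n}$. Since $\tau\le1$, we have $m\le V\le\sqrt{nV}\le n\tau/K$. The residuals $e_i=x_i-\bar x$ are independent of $U$. Set
$$
z_b=(U_b-y_b)/\sqrt{\eta_b},\qquad\|z\|_*=\sum_b\sqrt{m_b}\,|z_b|,\qquad\Omega=\{\|z\|_*\le n\tau/2\}.
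$$
With $\chi(x)=\psi(x)-x$, the identity $\sum_ie_i=0$ gives
$$
A=\mathrm E_\omega\, e^{\langle\omega,z\rangle+\mathcal E(\omega,\langle\omega,z\rangle/n)},\qquad
\mathcal E(\omega,h)=\sum_i\chi\Big(\sum_b\frac{\langle\omega_b,e_{ib}\rangle}{\sqrt{n\eta_b}}+h\Big).
$$

**Step 1: The clipping error.** Let $|h|\le\tau/2$ and $|\lambda|\le8$. The function $h\mapsto\mathrm E\chi(\nu G_1+h)$ vanishes at $0$, and its derivative is at most $2e^{-K^2L/8}$ in absolute value. Also
$$
|\chi(\nu G_1+h)|\le\nu|G_1|\mathbf 1\{|G_1|>K\sqrt L/2\}.
$$
The inequality $e^w\le1+w+w^2e^{|w|}$ and Cauchy–Schwarz now give
$$
\mathrm Ee^{\lambda\chi(\nu G_1+h)}\le1+p(|h|+\nu^2),\qquad p=Ce^{-K^2L/16}.
$$

For fixed $\omega$, the projected residuals have the law of $\nu(G_i-\bar G)_{i\le n}$. Any $\lceil n/2\rceil$ or fewer of the $G_i-\bar G$ have covariance at most $I$, with determinant at least $1/3$. Their density is thus at most $\sqrt3$ times the standard Gaussian density. Applying Cauchy–Schwarz to the two halves of the sample yields
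$$
\mathrm E_e\,e^{\lambda\mathcal E(\omega,h)}\le2e^{p(n|h|+V)}\qquad(|\lambda|\le4,\ |h|\le\tau/2). \tag{6}
$$
The definition of a group gives $V\le e^{10L}\eta_b^2m_b$. For large $K$, therefore, $p$ is small and $pV\le\eta_b^2m_b$ for every $b$.

**Step 2: An idealized output.** Let $A_0(z)=\mathrm E_\omega e^{\langle\omega,z\rangle}=\prod_be^{\phi_{m_b}(|z_b|)}$, and let $Q$ have density proportional to $1/A_0$. Lemma 8 gives $\mathrm E_Qe^{c\|z\|_*}\le e^{Cm}$. Hence $Q(\Omega)\ge1/2$ and $\mathrm E_Qe^{p\|z\|_*}\le e^{Cpm}$. Write $Q_\Omega$ for $Q$ conditioned on $\Omega$.

Put $w=A_0/A$. Then $1/w$ is an average of $e^{\mathcal E}$ under a tilted law of $\omega$. By Jensen's inequality and (6),
$$
\|w\|_4+\|1/w\|_4\le Ce^{CpV}\qquad\text{under }Q_\Omega\otimes\mathrm{Law}(e). \tag{7}
$$

Given the residuals, draw $z$ with density proportional to $1/A$ on $\Omega$. This $z$ is independent of $U$. Its law is free of $\vartheta$ and invariant under orthogonal maps of the blocks. For $F\ge0$, Jensen's and Hölder's inequalities give
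$$
\mathrm EF(z)\le\mathrm E_e\Big[\int Fw\,dQ_\Omega\int w^{-1}dQ_\Omega\Big]\le Ce^{CpV}\|F\|_{L^2(Q)}.
$$

Take $F=\exp(c\ell\,||z_b|-\rho_b|)$, where $\ell=\max(1,\eta_b\sqrt{m_b})$ and $\rho_b$ comes from Lemma 8. Then $\mathrm EF\le e^{C\ell^2}$, and Jensen's inequality gives the first bound in (2). Taking $F=\exp(c\sqrt{m_b}|z_b|)$ gives $\mathrm EF\le e^{Cm_b}$, and hence the second bound. So $Z=(-\sqrt{\eta_b}z_b)_b$ is regular.

**Step 3: The actual output.** Except with probability $e^{-n/2}$, we have $|U|\le B+2\sqrt n$. The output ball then contains every $y$ with $z\in\Omega$. In that case the conditional total variation distance between the actual and idealized outputs is at most
$$
\int_{\text{ball}\setminus\Omega}A^{-1}dz\ \Big/\int_\Omega A^{-1}dz. \tag{8}
$$

Fix $z\notin\Omega$. With probability at least $e^{-Cm}$, we have $\langle\omega_b,z_b\rangle\ge\frac12\sqrt{m_b}|z_b|$ for all $b$, and then $\langle\omega,z\rangle/n\ge\tau/4$. Restrict the average defining $A$ to this event. Since $\psi$ is increasing, we may lower the shift to $\tau/4$. Jensen's inequality and (6) give
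$$
\|A^{-1}\|_{L^2(e)}\le Ce^{Cm-n\tau/4+p(n\tau+V)}.
$$

Since $A_0\le e^{|z|^2/2}$ and $Q(\Omega)\ge1/2$, we have $\int_\Omega A_0^{-1}\ge1$. By (7), the reciprocal of the denominator in (8) has $L^2(e)$ norm at most $Ce^{CpV}$. The logarithm of the volume of the ball, in the variable $z$, is at most
$$
Cm\big\{L+\log(n/m)+\log(1+B/\sqrt m)\big\}\le C\sqrt{nV}\le Cn\tau/K,
$$
because $\sqrt{nV}/m\ge\sqrt{e^Ln/m}$. For large $K$, the expectation of (8) is thus at most $Ce^{-n\tau/8}\le Ce^{-\sqrt n}$. ∎

### A.3 Proof of Theorem 2

Discard the levels below $k_0$, which will be large. Auxiliary randomness is generated from seeds independent of the data and of $Y$.

Let $\xi$ be all or part of the noise of one record. Write $\int F\,d\gamma$ for the integral over $\xi$ with $Y$, the other data and the seeds held fixed. Comparing $\xi$ with an independent copy, privacy gives
$$
e^{-\epsilon}\,\mathrm E\int F\,d\gamma\le\mathrm EF\le e^\epsilon\,\mathrm E\int F\,d\gamma\qquad(F\ge0). \tag{9}
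$$
In particular, given any function of the quantities held fixed, $\xi$ has a density in $[e^{-\epsilon},e^\epsilon]$ with respect to $\gamma$.

Let $P_b$ project onto $\hat Y_b^\perp$, and put $R_b=\sqrt{nm_b\eta_b}$. A Gaussian ball probability is largest when the ball is centered. Hence (3) and (9) give $1-\beta\le e^3P(\chi^2_{m_b-1}\le R_b^2)$, and so $R_b\ge c\sqrt{m_b}$.

Draw independent $\zeta_b\sim\mathcal N(0,n\eta_bI)$, and set
$$
W_b=\zeta_b-\sqrt n\,U_b,\qquad W_b^{(i)}=W_b+\xi_{ib}.
$$
The vector $W_b^{(i)}$ does not involve record $i$. For large $C$, the event $E_{ib}=\{|P_bW_b^{(i)}|\le CR_b\}$ has probability at least $1-2\beta$.

**Step 1: The influence of one record.** Fix a nonempty set of blocks of level $k$, with totals $m=\sum m_b$ and $V=\sum v_b$. Put $L=2^k$ and $\nu=\sqrt{V/n}$, so that $\sqrt{m/n}\le\nu e^{-L/2}$. Here $\xi_i$ denotes the noise of record $i$ in these blocks.

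Let $Q_b\le P_b$ be orthogonal projections of rank at least $1+m_b/3$. They may depend on $Y$, on data other than $\xi_i$, and on seeds other than the $\zeta_b$ of these blocks. Define unit vectors and a scalar by
$$
u=\big(\sqrt{v_b/V}\,\widehat{Q_bW_b}\big)_b,\qquad u^{(i)}=\big(\sqrt{v_b/V}\,\widehat{Q_bW_b^{(i)}}\big)_b,\qquad\kappa_i=\langle\xi_i,u^{(i)}-u\rangle .
$$

For vectors $a$ and $x=x_\parallel\hat a+x_\perp$, let $\varphi$ be the angle between $a$ and $a-x$. Then
$$
\langle x,\hat a-\widehat{a-x}\rangle=(|a|+|a-x|)(1-\cos\varphi)\ge\frac{|x_\perp|^2}{2(|a|+(x_\parallel)_-+|x_\perp|)}.
$$
Indeed, if $\cos\varphi\le0$, the middle expression is at least $|x_\perp|$. Otherwise, use $1-\cos\varphi\ge\frac12\sin^2\varphi$ and $|a-x|\le|a|+(x_\parallel)_-+|x_\perp|$.

Apply this with $a=Q_bW_b^{(i)}$ and $x=Q_b\xi_{ib}$. Every block contributes a nonnegative amount to $\kappa_i$. Now replace $\xi_i$ by a draw from $\mathcal N(Tu^{(i)},I)$, for any $T\ge0$. With probability at least $1-\beta$, we have $|x_\perp|^2\asymp m_b$ and $(x_\parallel)_-\le C$. On this event and $E_{ib}$, block $b$ contributes at least
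$$
c\sqrt{v_b/V}\,m_b/R_b=c\nu\,v_b/V. \tag{10}
$$

Set $T=\sqrt{L/128}$, and take $k_0$ large enough that $T\ge2$ and $P(G_1>T)\le\beta$. Let
$$
f(x)=e^{T\min(x,2T)}\big/\,\mathrm Ee^{T\min(G_1,2T)}.
$$
This function is nondecreasing and has Gaussian mean one. Its supremum and Lipschitz constant are at most $e^{2T^2}$.

For $x\le2T$ and $\kappa\ge0$ we have $f(x)-f(x-\kappa)\ge e^{Tx-T^2/2}(1-e^{-T\kappa})$. A Gaussian change of measure, (10), and the concavity of $1-e^{-x}$ give
$$
\int\big[f(\langle\xi_i,u^{(i)}\rangle)-f(\langle\xi_i,u\rangle)\big]d\gamma\ \ge\ H_i:=(1-2\beta)(1-e^{-cT\nu})\sum_b\frac{v_b}V\mathbf 1_{E_{ib}}. \tag{11}
$$
The integrand is nonnegative. With $Y$ held fixed, $H_i$ does not involve record $i$. Also $\mathrm EH_i\ge(1-4\beta)(1-e^{-cT\nu})$.

**Step 2: One level.** Take $Q_b=P_b$. By (9) and by (10) with no shift,
$$
c\nu\le\frac1n\sum_i\mathrm E\kappa_i\le(e^\epsilon-1)+\mathrm E|\bar\xi|\le C\epsilon+\nu e^{-L/2}.
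$$
For large $k_0$, it follows that
$$
\nu\le C\epsilon,\qquad\sqrt{m/n}\le C\epsilon e^{-L/2}. \tag{12}
$$

Inequality (D) holds uniformly over directions, so it applies to the random $u$. Together with (9) and (11), it gives, for large $k_0$,
$$
e^{-\epsilon}\le1-Ce^{2T^2}\sqrt{m/n}\le\frac1n\sum_i\mathrm Ef(\langle\xi_i,u\rangle)\le e^\epsilon\big[1-(1-4\beta)(1-e^{-cT\nu})\big].
$$
Since $e^{-2\epsilon}\ge8\beta$, this implies $1-e^{-cT\nu}\le\min(4\epsilon,1-4\beta)$. Therefore
$$
T\nu\le C\epsilon. \tag{13}
$$

**Step 3: Directions for many levels.** In Steps 3 and 4, keep at each level only the blocks with $m_b\ge e^L$, and skip empty levels. Treat the levels in increasing order.

At level $k$, divide the records into $J=\lceil e^{L/4}\rceil$ consecutive batches of size at most $2n/J$. This is possible because (12) gives $n\ge ce^L$. Initially reveal $Y$ and all data and seeds of lower levels. Then reveal $\xi_1,\xi_2,\dots$ at the present level. The $\zeta_b$ of the present level stay hidden.

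Start with $Q_{b,1}=P_b$. After batch $t$, use a fresh seed to draw $\tilde W_t$ from the conditional law of $W$ given everything revealed, and reveal $\tilde W_t$. Obtain $Q_{b,t+1}$ from $Q_{b,t}$ by removing the direction $Q_{b,t}\tilde W_{t,b}$. For $i$ in batch $t$, define $u=u_t$ and $u^{(i)}$ using the $Q_{b,t}$. These projections meet the conditions of Step 1.

Let $\mathcal F_i$ be the information revealed before $\xi_i$. For $i$ in batch $t$, let $\tilde u_i$ be a conditionally independent copy of $u_t$ given $\mathcal F_i$. We claim that
$$
\frac1n\sum_i\mathrm E\langle u_{t(i)},\tilde u_i\rangle^2\le CL/J. \tag{14}
$$

For a random unit vector $w$, the mean squared inner product of two conditionally independent copies given $\mathcal F$ equals $\mathrm E\|\mathrm E[ww^\top\mid\mathcal F]\|_{\mathrm{HS}}^2$. This quantity increases with $\mathcal F$. For $w=\widehat{Q_{b,t}W_b}$ and $\mathcal F=\mathcal F_i$, it is therefore at most
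$$
\mathrm E\big\langle\widehat{Q_{b,t}W_b},\widehat{Q_{b,t}\tilde W_{t,b}}\big\rangle^2\le\mathrm E\log\frac{|Q_{b,t}W_b|^2}{|Q_{b,t+1}W_b|^2}.
$$

The right side telescopes in $t$. At one end, $\mathrm E|W_b|^2\le3nm_b$. At the other, $\zeta_b$ is independent of $(U_b,Q_{b,J+1})$, and that projection has rank at least $m_b/3$. Comparison with a central chi-square gives $\mathrm E\log|Q_{b,J+1}W_b|^2\ge\log(nm_b\eta_b)-C$. The sum over $t$ is thus at most $CL$. Jensen's inequality with the weights $v_b/V$ proves (14).

**Step 4: Adding the levels.** Attach level indices to $f$, $\xi_i$ and $u^{(i)}$, and put
$$
c_{ik}=\prod_{l<k}f_l(\langle\xi_{il},u_l^{(i)}\rangle),\qquad A_k=\frac1n\sum_i\mathrm Ec_{ik}.
$$
With $Y$ and the seeds held fixed, $u_l^{(i)}$ involves record $i$ only through levels below $l$. Integrating from the highest level downward gives $\int c_{ik}\,d\gamma=1$. Hence $A_{k_0}=1$, and $A_k\le e^\epsilon$ by (9).

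Fix $k$ and suppress its index. The weights $c_i$ are at most $e^{2T^2}$, and they are known before any data of level $k$ are revealed. Write
$$
A_{k+1}-A_k=\frac1n\sum_i\mathrm Ec_i\big[f(\langle\xi_i,u^{(i)}\rangle)-f(\langle\xi_i,u_{t(i)}\rangle)\big]+\frac1n\sum_i\mathrm Ec_i\big[f(\langle\xi_i,u_{t(i)}\rangle)-1\big].
$$
In the first sum, apply (9) to the whole record. Integrate level $k$ using (11), and then integrate the lower levels. By (13), the result is at least $cT\nu$.

For the second sum, let $1+\varrho_i$ be the density of $\xi_i$ given $\mathcal F_i$ with respect to $\gamma$. Then $|\varrho_i|\le C\epsilon$. For a deterministic unit vector $u$, decompose
$$
f(\langle\xi_i,u\rangle)-1=\Big\{f(\langle\xi_i,u\rangle)-\mathrm E[f(\langle\xi_i,u\rangle)\mid\mathcal F_i]\Big\}+\int\varrho_i(x)\big[f(\langle x,u\rangle)-1\big]d\gamma(x).
$$

The terms in braces are martingale differences. Their increments in $u$ are conditionally sub-Gaussian with norm at most $Ce^{2T^2}|u-u'|$. Apply (D) to their weighted sum in each batch. By (12), their total contribution is at most
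$$
Ce^{4T^2}\sqrt{mJ/n}\le C\epsilon e^{-L/4}
$$
in absolute value.

For the remaining term, put $\bar f_i(x)=\mathrm E[f(\langle x,u_{t(i)}\rangle)\mid\mathcal F_i]$. The conditional expectation of that term, evaluated at $u_{t(i)}$, is at most $C\epsilon\|\bar f_i-1\|_{L^2(\gamma)}$ in absolute value. The Hermite expansion of $f$ shows that, for unit vectors $u,u'$,
$$
\big|\mathrm{Cov}\big(f(\langle G,u\rangle),f(\langle G,u'\rangle)\big)\big|\le\|f\|_\infty^2|\langle u,u'\rangle|.
$$
Consequently $\mathrm E\|\bar f_i-1\|_{L^2(\gamma)}^2\le\|f\|_\infty^2\,\mathrm E|\langle u_{t(i)},\tilde u_i\rangle|$. By (14), the total contribution is at most
$$
C\epsilon e^{4T^2}(L/J)^{1/4}\le C\epsilon L^{1/4}e^{-L/32}.
$$

Both errors are summable over $L=2^k$. Telescoping $A_{k+1}-A_k$ gives $\sum_kT_k\nu_k\le C\epsilon$. This proves the theorem for the blocks with $m_b\ge e^L$.

**Step 5: Small blocks.** Let $k_*$ be the highest nonempty level of the original design, so that $V_{k_*}\ge\exp(2^{k_*})$. The design is dyadic, so the blocks omitted at a level $k\le k_*-2$ have $\sum v_b\le C\exp(3\cdot2^k)\le CV_{k_*}$. Their total contribution is at most $C\sqrt{2^{k_*}V_{k_*}}$. Inequality (13) bounds this quantity, and the contributions of levels $k_*-1$ and $k_*$, by $C\epsilon\sqrt n$. ∎

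## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

By (4), $t_j\le\sigma_b$ on $I_b$ for $b\ge1$. Hence
$$
\sum_{b\ge1}|\vartheta_b|^2/\sigma_b^2\le1. \tag{15}
$$
Replace the discarded coordinates by fresh standard normals. Their true mean has norm at most $e\delta$, so this costs at most $C\delta$.

Leave block $0$ as observed. Given $|Z_0|=R$, the chi-square divergence of $G+Z_0$ from $G$ is $e^{\phi_{m_0}(R^2/\sqrt{m_0})}-1\le e^{R^4/(2m_0)}-1$. The total variation distance is therefore at most
$$
C\,\mathrm E|Z_0|^2/\sqrt{m_0}\le C\eta_0\sqrt{m_0}\le C\delta.
$$

Now restrict all vectors to the retained blocks $b\ge1$. Use as kernel the conditional law of $G$ given $G+Z$. Let $Z^\vartheta$ have the law of $Z$ tilted by $e^{\langle\vartheta,Z\rangle}$, which is shown below to be integrable.

The pair $(\vartheta+G,Z^\vartheta)$ has density proportional to $e^{\langle\vartheta,u+z\rangle}$ with respect to the law of $(G,Z)$. This density depends only on the sum. The kernel therefore maps $\vartheta+G+Z^\vartheta$ exactly to $\mathcal N(\vartheta,I)$. It remains to show that
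$$
\mathrm{TV}(G+Z,\ G+Z^\vartheta)\le C\delta .
$$

**The radii.** Put $\lambda_b=\sqrt{\eta_b}|\vartheta_b|$. By (15) and $m_b\ge2^br^2$,
$$
\sum_b\lambda_b^2/\sigma_b\le\delta,\qquad\lambda_b^2/m_b\le\delta2^{-b},\qquad\max(1,\eta_b\sqrt{m_b})\le\sqrt{m_b}/\sigma_b .
$$
Tilting reweights the radii $(|z_b|)_b$ in proportion to $e^\Lambda$, where
$$
\Lambda=\sum_b\Big[\phi_{m_b}\big(\lambda_b|z_b|/\sqrt{m_b}\big)-\phi_{m_b}\big(\lambda_b\rho_b/\sqrt{m_b}\big)\Big].
$$
Lemma 8 and (2) give
$$
\|\Lambda\|_2\le\sum_b\frac{\lambda_b^2}{2m_b}\big\||z_b|^2-\rho_b^2\big\|_2\le C\sum_b\frac{\lambda_b^2}{\sigma_b}\le C\delta.
$$
Lemma 8 also gives
$$
\Lambda\le\sum_b\Big[\frac{C_0\lambda_b^2}{\sqrt{m_b}}\big||z_b|-\rho_b\big|+\lambda_b\big(|z_b|-C_0\sqrt{m_b}\big)_+\Big].
$$
By (2), the right side has $\psi_1$ norm at most $C\sqrt\delta$. So $\mathrm Ee^{2\Lambda}\le2$ for small $\delta$. The two laws of the radii are thus within $\mathrm E|e^\Lambda-1|\le C\|\Lambda\|_2\le C\delta$.

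**The directions.** Given the radii, the blocks are independent under both laws. In block $b$, the tilted law has relative entropy at most $|\vartheta_b|^2|Z_b|^2/m_b$ with respect to the uniform law, by Lemma 8. By (T), the two conditional laws can be coupled with mean squared distance at most $6\sum_b|\vartheta_b|^2|Z_b|^4/m_b^2$.

By (2) and (15), this has expectation at most $C\delta^2$ under the original law of the radii. The bound $\mathrm{TV}(G+a,G+a')\le|a-a'|$ completes the proof. ∎

### B.2 Proof of Theorem 4

Use the prior $\vartheta_b=\sigma_b\sqrt{\pi_b/m_b}\,\omega_b$, with $\omega_b$ independent and uniform on the spheres of radius $\sqrt{m_b}$. Given $(U,Y)$, the $\omega_b$ are independent with densities proportional to $e^{\kappa_b\langle\omega_b,\hat U_b\rangle}$, where $\kappa_b=\sigma_b\sqrt{\pi_b/m_b}\,|U_b|$. We first work under this conditional law.

For unit vectors $e=(e_b)$ making angles $\varphi_b$ with the $\hat U_b$, put
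$$
\Xi(e)=\sum_b\sqrt{\pi_b}\langle\omega_b,e_b\rangle,\qquad \mathcal D(e)=\sum_b\sqrt{\pi_b}\,\kappa_b(1-\cos\varphi_b).
$$
Write $\hat U=(\hat U_b)_b$ and $\hat Y=(\hat Y_b)_b$.

The variable $\Xi(e)$ is stochastically decreasing in each angle. To see this, suppose that $e_b$ is closer to $\hat U_b$ than $e_b'$ is, and let $\mathsf R$ be the reflection exchanging $e_b$ and $e_b'$. For increasing $g$, both
$$
g(\langle\omega,e_b\rangle)-g(\langle\omega,e'_b\rangle)\quad\text{and}\quad e^{\kappa_b\langle\omega,\hat U_b\rangle}-e^{\kappa_b\langle\mathsf R\omega,\hat U_b\rangle}
$$
have the weak sign of $\langle\omega,e_b-e_b'\rangle$. Integrating their product over the sphere proves the assertion.

The conditional mean of $\Xi(\hat U)$ is $M=\sum_b\sqrt{\pi_b}\,\phi'_{m_b}(\kappa_b)$. By Lemma 8, $\mathrm Ee^{\pm(\Xi(\hat U)-M)}\le e^{1/2}$. Moreover,
$$
\log\mathrm Ee^{\pm\Xi(e)}=\sum_b\big[\phi_{m_b}(|\kappa_b\hat U_b\pm\sqrt{\pi_b}\,e_b|)-\phi_{m_b}(\kappa_b)\big].
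$$
Since $|\phi_d(x)-\phi_d(y)|\le|x^2-y^2|/2$, this differs from its value at $e=\hat U$ by at most $\mathcal D(e)$.

Fix a large constant $K_1$. Suppose that $\mathcal D(e)\le1$, and that $\varphi_b=0$ whenever $|U_b|>K_1\sqrt{m_b}$. The function
$$
H(t)=P(\Xi(\hat U)-M>t)-P(\Xi(e)-M>t)
$$
is nonnegative. The exponential moment bounds give $\int He^{|t|}dt\le5\mathcal D(e)$, while Lemma 8 gives
$$
\int H\,dt=\sum_b\sqrt{\pi_b}\,\phi'_{m_b}(\kappa_b)(1-\cos\varphi_b)\ge\frac{\mathcal D(e)}{1+K_1}.
$$
By Cauchy–Schwarz,
$$
\int He^{-|t|}dt\ge\frac{\mathcal D(e)}{5(1+K_1)^2}. \tag{16}
$$

Let $\Pi$ be the $\pi$-mass of the blocks with $|U_b|\le K_1\sqrt{m_b}$ and $\operatorname{dist}(U_b,\mathbb R\hat Y_b)^2>m_b\eta_b$. Since $1-\cos\varphi\ge\frac12\sin^2\varphi$, each such block contributes at least $\pi_b\delta/(2K_1)$ to $\mathcal D(\hat Y)$. By decreasing the angles of $\hat Y$, we therefore obtain a vector $e$ to which (16) applies, with $\mathcal D(e)=\Pi\delta/(2K_1)$.

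From here on, expectations are unconditional. Let $g(x)=\frac12\int_{-\infty}^xe^{-|t-\mathrm EM|}dt$, which takes values in $[0,1]$. The total variation hypothesis, stochastic monotonicity and (16) give
$$
c_1\delta\ge\mathrm E\big[g(\Xi(\hat U))-g(\Xi(\hat Y))\big]\ge\frac{\delta\,\mathrm E\big[\Pi e^{-|M-\mathrm EM|}\big]}{20K_1(1+K_1)^2}.
$$

The norms $|U_b|$ are independent, with variance at most $1$ and second moment at most $2m_b$. As $\phi_d''\le1$, we have $\mathrm{Var}(M)\le1$. Hence
$$
\sum_b\pi_bP\big(\operatorname{dist}(U_b,\mathbb R\hat Y_b)^2>m_b\eta_b\big)\le\frac3{K_1^2}+20K_1(1+K_1)^2e^{K_1}c_1 .
$$
Choose $K_1$ and then $c_1$ so that the right side is at most $\beta/2$. The same bound then holds at some fixed $\vartheta$ in the support of the prior. Markov's inequality over $b$ finishes the proof. ∎

### B.3 Proof of Theorem 5

**Upper bound.** Consider the algorithm of Section 5 with $\delta\le c$. Compare each block $b\ge1$ with the preceding one, and use (4) for block $0$. This gives
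$$
\sum_bm_b\sigma_b\mathbf 1\{\sigma_b>x\}\le5S(x). \tag{17}
$$
Thus $V_k\le5S(\delta e^{u^2})/\delta$ for $u^2\le2^k$. Integrating square roots over $2^{k-1}\le u^2\le2^k$ gives $\sum_k\sqrt{2^kV_k}\le C\Gamma(\delta)$.

At level $k$, let $L=2^k$ and let $m_*$ be the largest block dimension, so that $V_k\ge m_*e^L$. Number the runs from $0$. Run $i\ge1$ has
$$
V\le2m_*2^{-4Li}e^{2L}\le2V_k4^{-i}.
$$
By Theorem 1 and composition, the total budget is at most $C_2\Gamma(\delta)/\sqrt n$ for a universal $C_2\ge1$.

Take $\delta=C_2^2\delta_*$. If this exceeds $c$, the bound $\Delta\le1$ suffices. Otherwise the algorithm is $\epsilon$-DP by (5), and every group has $\tau\le1$ and $V\le n$. In particular, $r^3/\delta\le n$, and there are at most $C\log n$ groups.

The range condition of Theorem 1 holds for the runs, since $B=r\le\sqrt m$. For block $0$ and $\delta\le1/24$, it follows from
$$
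\frac{\sqrt{nV}}{m_0}\ge\sqrt{\frac n{6r\delta}}\ge2n^{1/3}\ge\log(1+t_1).
$$
Distinct groups use independent data. By Theorems 1 and 3, the law of $U'$ is within $C\delta+Ce^{-\sqrt n}\log n\le C\delta$ of the law of $U$. Adding fresh residuals gives the same bound for the whole sample.

**Lower bound.** Let an $\epsilon$-DP mechanism have error at most $\Delta'>0$, and put $\delta=3\Delta'/c_1$. We may assume $\delta\le1$.

Consider records made of three independent curves, each with its own mean in $\Theta$. Apply the mechanism to each of the three samples, and take the normalized means of the outputs. The resulting $Y$ is $3\epsilon$-DP and has error at most $c_1\delta$ on $\Theta^3$.

Use the sets $I_b$ with $q=\lceil r^2\rceil$. Let block $b$ consist of the three copies of $I_b$, and now set $\sigma_b=s_{2^bq}$ and $\eta_b=\delta/\sigma_b$. Then $m_b\ge\max(3,\sigma_b^2)$, and $\sum_b|\vartheta_b|^2/\sigma_b^2\le1$ implies that all three means lie in $\Theta$. Comparing each block with the following one, and using (4), gives
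$$
S(x)\le\sum_bm_b\sigma_b\mathbf 1\{\sigma_b>x\}.
$$
With $K_0=\exp(2^{k_0})$, subadditivity of the square root yields
$$
\Gamma(K_0\delta)\le\sqrt2\sum_{k\ge k_0}\sqrt{2^kV_k}. \tag{18}
$$

Keep the blocks of level at least $k_0$. If there are none, the right side of (18) is zero. Otherwise apply Theorem 4, with $\pi_b$ proportional to $v_b\sqrt{2^k/V_k}$ at level $k$. Let $V_k'$ be the sum of $v_b$ over the blocks of level $k$ that satisfy (3). Theorem 2, applied to these blocks, gives
$$
\frac12\sum_k\sqrt{2^kV_k}\le\sum_kV_k'\sqrt{2^k/V_k}\le\sum_k\sqrt{2^kV_k'}\le C\epsilon\sqrt n,
$$
where the sums run over nonempty levels. In either case $\Gamma(K_0\delta)\le C\epsilon\sqrt n$. By (5), $\delta_*\le C\delta\le C\Delta'$. ∎

### B.4 Proofs of Corollaries 6 and 7

In Corollary 6, $r=\sqrt d$ and $\Gamma(\delta)^2=d^{3/2}\delta^{-1}\log(\sqrt d/\delta)$. So $x=\sqrt d/\delta_*$ solves $x\log x=n\epsilon^2/d$, which gives the formula.

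In Corollary 7, $r\asymp n^{1/(4\alpha+2)}$. For $0<x<r$ and $\delta\le1$, summing the series and integrating give:

| | $S(x)\asymp$ | $\Gamma(\delta)^2\asymp$ |
|---|---|---|
| $\alpha<1$ | $x(\sqrt n/x)^{1/\alpha}$ | $(\sqrt n/\delta)^{1/\alpha}$ |
| $\alpha=1$ | $\sqrt n\log(er/x)$ | $\sqrt n\,\delta^{-1}\log^2(r/\delta)$ |
| $\alpha>1$ | $r^3$ | $r^3\delta^{-1}\log(r/\delta)$ |

Since $\delta_*\ge1/n$, we have $\log(r/\delta)\asymp\log n$ on the relevant range. Theorem 5 now gives (1).

For Gaussian DP, use the release design and put $V=\sum_bv_b$. By (17), $V\le5S(\delta)/\delta$. Project each record onto the ball $\sum_b|x_b|^2/\eta_b\le9V$, and add $\mathcal N(0,\eta_bI)$ noise to each block of the normalized sum. The standardized sensitivity is at most $6\sqrt{V/n}$. The release therefore satisfies Gaussian DP with that parameter (Dong et al., 2022).

Since $V\ge r^2/\min_b\eta_b$, Gaussian concentration shows that, for large $n$, some record is altered with probability at most $ne^{-r^2/2}\le1/n$. Gaussian noise is regular. Theorem 3 thus gives error $C\delta$ whenever $\delta\le c$ and $S(\delta)/\delta\le cn\epsilon^2$. The column for $S$ in the table gives the stated improvement. ∎

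## References

- J. Awan and Z. Cai. One step to efficient synthetic data. arXiv:2006.02397, 2020.
- J. Awan, A. Kenney, M. Reimherr, and A. Slavković. Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. *ICML*, 2019.
- B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.
- R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 2022.
- T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.
- O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
- H. Chen, Y.-W. Chen, Q. Song, and J. Awan. On the order of privacy and smoothing in functional mean estimation. arXiv:2611.09799, 2026.
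- A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.
- J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 2013.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- S. B. Hopkins, G. Kamath, and M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. *STOC*, 2022.
- L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 1964.
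- L. Le Cam. On the information contained in additional observations. *Annals of Statistics*, 1974.
- H. Lin and M. Reimherr. Pure differential privacy for functional summaries with a Laplace-like process. *JMLR*, 2024. arXiv:2309.00125.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Mirshani, M. Reimherr, and A. Slavković. Formal privacy for functional data with Gaussian perturbations. *ICML*, 2019.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.
- S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.
- M. Reimherr and J. Awan. Elliptical perturbations for differential privacy. *NeurIPS*, 2019.
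- A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. *STOC*, 2011.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press, 1944.
- G. Xue, Z. Lin, and Y. Yu. Optimal estimation in private distributed functional data analysis. arXiv preprint, 2024.
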